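# How often does the plug-in estimator underestimate entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sign of the error of the plug-in estimator of Shannon's entropy, with no restriction on the alphabet. For every sample size $n$ and every nondegenerate distribution, the estimator is strictly smaller than the entropy with probability at least $41/128$, and this constant is attained. For all large $n$, the minimum of this probability is exactly $(1-1/n)^n+n^{-n}$, and the minimizer is unique. For the class of all symmetric quasi-concave diversity indices, the corresponding sharp constant is $1/4$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $p$ on an alphabet of $K$ letters, where $2\le K\le\infty$. We label the letters so that $p(1)\ge p(2)\ge\cdots$, and assume that all these numbers are positive. Shannon's entropy [17] and its plug-in estimator are
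$$
H=H(p)=-\sum_i p(i)\ln p(i),\qquad \hat H_n=H(\hat p_n),
$$
where $\hat p_n(i)=N_i/n$ and $N_i$ counts the occurrences of the letter $i$. By concavity, $\mathbb E\hat H_n\le H$. The size of this bias is studied, for instance, in [9, 15].

For fixed finite $K$ and nonuniform $p$, asymptotic normality of $\hat H_n$ goes back to Basharin [3]. For $K=\infty$, Antos and Kontoyiannis [1] showed that convergence can be arbitrarily slow. Under tail conditions, Zhang and Zhang [20] proved a central limit theorem, and Yu and Miao [19] a Berry–Esseen bound.

Distributions $p=p_n$ on a growing alphabet were treated by Paninski [15] and by Miao and Yu [13]. With $\sigma_n^2=\operatorname{Var}(\ln p_n(X_1))$, the central limit theorem of [13] holds when
$$
K(n)\to\infty,\qquad K(n)=o(\sqrt n\sigma_n),\qquad \frac{\sqrt n\sigma_n}{\ln n}\to\infty. \tag{1.1}
$$
Its proof starts from the identity
$$
n(\hat H_n-H)=\sum_{j=1}^n t_{X_j}-nD(\hat p_n\|p),\qquad t_i=-\ln p(i)-H, \tag{1.2}
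$$
where $D$ is relative entropy. In particular, (1.1) gives $\mathbb P(\hat H_n<H)\to1/2$.

The last two conditions in (1.1) play different roles. The second controls the relative entropy, which can only push the estimator down. The third prevents a single rare letter from deciding the sign of the error. When it fails, the estimator can exceed $H$ more often than not, despite its negative bias (Example 3.2). We therefore ask: *how small can $\mathbb P(\hat H_n<H)$ be?*

To our knowledge this question has not been considered. Two known inequalities come closest.

* For $K=2$ and $n\ge3$, the binomial inequality of Greenberg and Mohri [7] gives $\mathbb P(\hat H_n\le H)>1/4$.
* Feige's conjecture was recently proved by Fu, Han, Wang, Yan, Zhang and Zhou [5] and by Nie and Wei [14]. Applied to the sum in (1.2), it gives $\mathbb P(\hat H_n<H+\mu/n)\ge1/e$ for nonuniform $p$, where $\mu=H+\ln p(1)$. The slack $\mu/n$ cannot be removed by considering that sum alone (Remark 2.1).

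In this paper we find the sharp universal constant and, for large $n$, the exact minimum. From [5] we borrow the idea of combining the theorem of Vlassis and Thomas [18], which settles a conjecture of Gaffke [6], with an inequality of Grünbaum type [8]. The new step is to analyse the samples on which this argument fails. A single such sample forces $p$ to lie close to a very special empirical distribution, for which the probability can be estimated directly.

## 2. Main results

Write $h(x)=-x\ln x-(1-x)\ln(1-x)$ and
$$
c_n=\Big(1-\frac1n\Big)^n+\frac1{n^n}.
$$
We begin with the bound that holds for all sample sizes.

**Theorem 2.1.** *For every $n\ge1$, every $2\le K\le\infty$ and every $p$,*
$$
\mathbb P(\hat H_n<H)\ge\frac{41}{128}.
$$
*Equality holds if and only if $n=4$ and $p=(3/4,1/4)$.*

**Remark 2.1.** The linear term in (1.2) satisfies no such bound. If $p(1)=2/(K+1)$ and the other masses equal $1/(K+1)$, then $\sum_jt_{X_j}=(np(1)-N_1)\ln2$. This is nonpositive with probability at most $2n/(K+1)$. There is also no positive lower bound for $\mathbb P(\hat H_n\ge H)$, because $\hat H_n\le\ln n$.

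**Remark 2.2.** Split a sample into $B$ groups of fixed sizes and take the smallest of the $B$ plug-in estimates, in the manner of [12]. By Theorem 2.1, this is a lower confidence bound for $H$ of level $1-(87/128)^B$, whatever the alphabet. Eight groups give a level above $95\%$.

**Theorem 2.2.** *There is an absolute constant $n_0$ such that, for every $n\ge n_0$, every $2\le K\le\infty$ and every $p$,*
$$
\mathbb P(\hat H_n<H)\ge c_n, \tag{2.1}
$$
*with equality if and only if $p=(1-1/n,1/n)$. Moreover, for $n\ge n_0$,*
$$
\mathbb P(\hat H_n<H)\ge\frac1e\qquad\text{whenever }H>h(1/n). \tag{2.2}
$$

**Remark 2.3.** Thus $\liminf_n\mathbb P(\hat H_n<H(p_n))\ge1/e$ for every sequence $p_n$, with none of the conditions (1.1). Our argument gives no explicit value of $n_0$. Inequality (2.1) is also proved below for $n=2,3,4$. We expect it to hold for $5\le n<n_0$, but we do not prove this.

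The last result uses only symmetry and convexity. It covers the Rényi and Tsallis entropies of all positive orders, the Hill numbers and the Gini–Simpson index.

**Theorem 2.3.** *Let $K<\infty$, and let $F$ be a real quasi-concave function on the probability simplex that is invariant under permutations of the letters. Then, for every $n$ and $p$,*
$$
\mathbb P\big(F(\hat p_n)\le F(p)\big)\ge\frac14 .
$$
*No larger constant is valid for all $F$, $K$, $n$ and $p$.*

## 3. Examples

The following examples show that the constants in Section 2 are sharp.

**Example 3.1.** Let $n\ge2$ and $p=(1-x,x)$ with $0<x\le1/n$. Then $\hat H_n<H$ exactly when all observations coincide, so
$$
\mathbb P(\hat H_n<H)=(1-x)^n+x^n .
$$
At $x=1/n$ this equals $c_n$. We have $c_2=1/2$, $c_3=1/3$, $c_4=41/128$, $c_5=41/125$ and $c_n\to1/e$. Letting $x\uparrow1/n$ shows that the constants do not improve if $\hat H_n<H$ is replaced by $\hat H_n\le H$.

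Some restriction on $n$ is needed in (2.2). For $n=7$ and $p=(5/7,2/7)$, the probability is $299243/7^7<1/e$.

**Example 3.2.** Fix $0<\lambda<1$, and let $K=K(n)\to\infty$ with $K=o(\ln n)$. Give the last letter mass $\lambda/n$ and spread the remaining mass uniformly. Put $a_n=\ln(p(1)/p(K))\sim\ln n$. Then
$$
\sum_{j=1}^nt_{X_j}=a_n(N_K-\lambda),\qquad n\sigma_n^2\sim\lambda\ln^2n .
$$
So the first two conditions in (1.1) hold and the third fails. Bounding relative entropy by the chi-square divergence gives $\mathbb E[nD(\hat p_n\|p)]\le K-1$. Hence $n(\hat H_n-H)/\ln n$ converges in law to a centered Poisson variable with parameter $\lambda$, and
$$
\mathbb P(\hat H_n<H)\to e^{-\lambda}.
$$
Letting $\lambda\uparrow1$ shows that $1/e$ in (2.2) is optimal, even when $K(n)$ and $H$ tend to infinity.

**Example 3.3.** Let $F(p)=-\ln\max_ip(i)$ and $n=2$. Take $p(1)=1/2+\varepsilon$ and spread the remaining mass uniformly. Then $F(\hat p_2)\le F(p)$ exactly when $X_1=X_2$. The probability of this event tends to $1/4$ as $\varepsilon\downarrow0$ and $K\to\infty$.

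## 4. Proofs of main results

We first collect six lemmas. Throughout, $\xi,\xi_0,\xi_1,\dots$ are independent standard exponential variables.

**Lemma 4.1** ([18, Theorem 1]; see also [5, Theorem 2.1]). *For $y\in[0,\infty)^n$ put*
$$
\Pi(y)=\mathbb P\Big(\sum_{j=1}^n(y_j-1)\xi_j>\xi_0\Big).
$$
*If $Y_1,\dots,Y_n$ are independent and nonnegative with $\mathbb EY_j\le1$, then $\mathbb P(\Pi(Y)\ge c)\le1-c$ for $0\le c\le1$.*

In [18] this is stated for $1-\Pi(y)=\mathbb P(\sum_{j=1}^n y_jD_j\le1)$, with Dirichlet weights $D_j=\xi_j/(\xi_0+\dots+\xi_n)$.

We use the following standard facts on log-concavity [16]. Convolution preserves log-concavity, so a nonzero linear combination of the $\xi_j$ has a log-concave density. A log-concave density has a log-concave tail function. If log-concave laws with bounded means and variance one converge weakly, then all moments converge and the limit has a log-concave density.

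The next lemma is the classical one-dimensional form of Grünbaum's inequality.

**Lemma 4.2.** *If $T$ has a log-concave density, then $\mathbb P(T>\mathbb ET)\ge1/e$. Equality holds only if $T$ is distributed as $a+\beta\xi$ with $\beta>0$.*

*Proof.* Let $G(t)=\mathbb P(T>t)$. Then $-\ln G(T)$ is standard exponential, so Jensen's inequality gives $\ln G(\mathbb ET)\ge-1$. In the case of equality, $-\ln G(T)$ is almost surely an increasing affine function of $T$. ∎

**Lemma 4.3.** *Let $k\ge1$ be an integer and $0\le s\le1$. Let $W$ have a log-concave density with $\mathbb EW\ge k+s$, and let $\Gamma=\xi_0+\dots+\xi_k$ be independent of $W$. Then*
$$
\mathbb P(W>\Gamma)\ge g_k(s):=e^{-s}\Big(\frac{k+s}{k+1}\Big)^{k+1}.
$$

*Proof.* By shifting $W$ we may assume $\mathbb EW=w:=k+s$. By adding a small independent centered Gaussian variable and passing to the limit, we may also assume that $W$ has a smooth positive density. We first reduce to shifted exponential variables, by a crossing argument of the kind used in [2].

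Let $G(t)=\mathbb P(W>t)$, and let $\gamma(t)=t^ke^{-t}I_{\{t>0\}}/k!$ be the density of $\Gamma$. For $0<z\le\gamma(k)$, the set $\{\gamma\ge z\}$ is a compact interval in $(0,\infty)$ containing $k$. Let $\ell_z$ be the affine function that agrees with $\ln G$ at its endpoints; for $z=\gamma(k)$ take the tangent at $k$.

The function $G_z=\min(1,e^{\ell_z})$ is the tail of a variable $W_z=a_z+\beta_z\xi$, which we take independent of $\Gamma$. By concavity of $\ln G$, we have $(G-G_z)(\gamma-z)\ge0$ on $\mathbb R$. Integration gives
$$
\mathbb P(W>\Gamma)\ge\mathbb P(W_z>\Gamma)+z(w-\mathbb EW_z).
$$
The mean $\mathbb EW_z$ is continuous in $z$, and it is at least $w$ at $z=\gamma(k)$. It is bounded above, since $a_z\le k$ and $1/\beta_z\ge-(\ln G)'(0)>0$. Either $\mathbb EW_z=w$ for some $z$, or $\mathbb EW_z>w$ for all $z$ and we let $z\downarrow0$. In both cases it suffices to bound
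$$
f(\beta)=\mathbb P(a+\beta\xi>\Gamma),\qquad a=w-\beta,\quad\beta>0.
$$

Put $u=1+1/\beta$. If $\beta\ge w$, then $a\le0$ and $f(\beta)=e^{wu-w-1}u^{-k-1}$. The minimum of this expression over $u>0$ is attained at $u=(k+1)/w$ and equals $g_k(s)$.

If $\beta<w$, integration by parts gives
$$
f'(\beta)=\mathbb E[(\xi-1)\gamma(a+\beta\xi)]=\beta\,\mathbb E[\xi\gamma'(a+\beta\xi)].
$$
This is a positive multiple of $k-\mathbb EV$, where $V$ has density proportional to $t^{k-1}(t-a)e^{-ut}$ on $(a,\infty)$. Integrating the derivative of $t^k(t-a)e^{-ut}$ and using Jensen's inequality, we get
$$
u\,\mathbb EV=k+1+\mathbb E\frac a{V-a}\ge k+1+\frac a{\mathbb EV-a}.
$$
If $\mathbb EV<k$, then $\mathbb EV-a<\beta$. This would give $u\,\mathbb EV>k+w/\beta\ge uk$, a contradiction. Hence $f'\le0$ on $(0,w)$, and $f(\beta)\ge f(w)\ge g_k(s)$ there. ∎

The inequality in the next lemma is an instance of known comparisons between entropies [4, 10]. We include a short proof.

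**Lemma 4.4.** *If $n\ge2$ and $H\le h(1/n)$, then $\mathbb P(\hat H_n<H)=\sum_ip(i)^n\ge c_n$. Equality holds only for $p=(1-1/n,1/n)$.*

*Proof.* The identity holds because $h(1/n)$ is the smallest positive value of $\hat H_n$. From $-\ln p(1)\le H\le\ln2$ and $h(p(1))\le H\le h(1/n)$ we get $p(1)\ge1-1/n$. Hence $Z=-\ln p(X_1)$ avoids the open interval between $z_1=-\ln(1-1/n)$ and $z_2=\ln n$.

Let $\ell$ be the decreasing affine function that agrees with $e^{-(n-1)z}$ at $z_1$ and $z_2$; for $n=2$ take the tangent. By convexity,
$$
\sum_ip(i)^n=\mathbb Ee^{-(n-1)Z}\ge\ell(H)\ge\ell(h(1/n))=c_n .
$$
Equality forces $Z\in\{z_1,z_2\}$, and so $p=(1-1/n,1/n)$. ∎

From now on we write
$$
\lambda_i=np(i),\qquad \psi(x,\lambda)=x\ln\frac x\lambda-x+\lambda,\qquad L(m)=\sum_im_i\ln m_i .
$$
Note that $\psi(x,\lambda)\ge(\sqrt x-\sqrt\lambda)^2$ and $n\hat H_n=n\ln n-L(N)$.

**Lemma 4.5.** *Suppose that $\mathbb P(\hat H_n<H)<c\le1/e$. Then $H<\infty$ and $\mu=-t_1>0$. Moreover, there is a vector $m=(m_i)$ of nonnegative integers with sum $n$ that has the following properties. Put*
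$$
k=m_1,\quad q=m/n,\quad\delta=nD(q\|p),\quad\eta=n(H(q)-H),\quad s=(\delta+\eta)/\mu .
$$
*Let $b_0=-\mu$, let $b_1,\dots,b_n$ list each $t_i$ exactly $m_i$ times, and put $T=\sum_{j=0}^nb_j\xi_j$. Then:*

*(a) $\eta\ge0$, $\ \mathbb P(T>0)<c$, $\ \mathbb ET=(s-1)\mu$ and $0\le s<1$;*

*(b) $\sum_i\psi(m_i,\lambda_i)=\delta\le s\mu$ and $\mu\le\ln\lambda_1-L(m)/n$;*

*(c) $k\ge1$ and $g_k(s)<c$.*

*Proof.* Clearly $H\le\ln n$. If $p$ is uniform, then $\hat H_n\ge H$ means $\hat p_n=p$. Conditioning on $X_1,\dots,X_{n-1}$ shows that this has probability at most $1/2$. So $p$ is not uniform, and $\mu>0$.

The variables $Y_j=1+t_{X_j}/\mu$ are nonnegative with mean one. By Lemma 4.1,
$$
\mathbb P(\hat H_n\ge H)>1-c\ge\mathbb P(\Pi(Y)\ge c).
$$
Hence some sample satisfies both $\hat H_n\ge H$ and $\Pi(Y)<c$. Let $m$ be its vector of counts. Then $\eta\ge0$ and $\mathbb P(T>0)<c$. By (1.2), $\sum_im_it_i=\delta+\eta$, which gives the formula for $\mathbb ET$. Lemma 4.2 now gives $s<1$, and (a) is proved.

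Part (b) follows from $\sum_im_i=\sum_i\lambda_i$ and $\mu\le H(q)+\ln p(1)$.

If $k=0$, then (b) gives $\lambda_1=\psi(0,\lambda_1)<\ln\lambda_1$, which is impossible. Finally, $T/\mu=W-\Gamma$, where $\Gamma$ is the sum of $\xi_0$ and the $k$ exponential variables attached to the letter $1$. The independent remainder $W$ has mean $k+s$, so Lemma 4.3 gives (c). ∎

**Lemma 4.6.** *Let $m$ have entries in $\{1,2,3\}$ and sum $n\ge5$, and let $r$ be the number of entries equal to $1$. Under $\mathbb Q$, let $N$ be multinomial with parameters $n$ and $m/n$. Put $A=\{L(N)\le L(m)+0.21\}$. Then, disregarding the order of the entries,*
$$
\mathbb Q(A)\le\begin{cases}0.36,& r\ge3,\\ 0.465,& r\le2,\ m\ne(3,2),\\ 0.576,& m=(3,2).\end{cases}
$$

*Proof.* Let $f(x)$ be $x\ln x$ minus its affine interpolant at $2$ and $3$. Then $f(2)=f(3)=0$ and
$$
f(0)=\ln\tfrac{729}{64},\qquad f(1)=\ln\tfrac{27}{16},\qquad f(j)\ge\ln\tfrac{1024}{729}\quad(j\ge4).
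$$
Also $L(N)-L(m)=\sum_if(N_i)-rf(1)$. Let $\nu_0$, $\nu_1$ and $\nu_+$ count the entries of $N$ that are $0$, $1$ and at least $4$, respectively. Dividing by $f(1)$, we find that on $A$
$$
4.64\,\nu_0+\nu_1+0.64\,\nu_+<r+0.41. \tag{4.1}
$$

Call $i$ a singleton if $m_i=1$. For a singleton, $N_i$ is binomial with parameters $n$ and $1/n$, so
$$
\mathbb Q(N_i\ge1)\le0.673,\qquad\mathbb Q(N_i=1)\le0.41,\qquad\mathbb Q(N_i\ge2)\le1-2/e<0.265 .
$$
Multinomial counts are negatively associated [11]. Thus $\mathbb E_{\mathbb Q}\prod_i u_i(N_i)\le\prod_i\mathbb E_{\mathbb Q}u_i(N_i)$ for nonnegative nondecreasing functions $u_i$. We use this in the first three cases.

*Case $r\ge8$.* By (4.1), together with integrality when $\nu_0=0$, we have $4.2\nu_0+\nu_1\le r$ on $A$. Put $u(0)=0.7^{3.2}<0.32$, $u(1)=1$ and $u(j)=1/0.7$ for $j\ge2$. On $A$, the product of $u(N_i)$ over the singletons is at least one. Since $n\ge8$, each singleton has $\mathbb Q(N_i=0)\ge(7/8)^8>0.3436$. Therefore
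$$
\mathbb Q(A)\le\big(1-0.68\cdot0.3436+\tfrac37\cdot0.265\big)^r<0.88^8<0.36 .
$$

*Case $5\le r\le7$.* By (4.1), on $A$ either $\nu_0=0$ or $\nu_0+\nu_1\le r-4$. In the second event, at least four singletons have $N_i\ge2$. Hence
$$
\mathbb Q(A)\le0.673^5+\tbinom74\,0.265^4<0.32 .
$$

*Case $2\le r\le4$.* Here (4.1) forces $\nu_0=0$, so $\mathbb Q(A)\le0.673^r$. This is below $0.453$ for $r=2$ and below $0.305$ for $r\ge3$.

*Case $r=0$.* Here (4.1) forces all $N_i$ to lie in $\{2,3\}$. Denote the probability of this event by $\theta(m)$, for any $m$ with at least two entries, all in $\{2,3\}$. Directly,
$$
\theta(2,2)=3/8,\qquad\theta(3,3)=5/16,\qquad\theta(3,2)=0.576 .
$$
If $m$ has at least three entries, two of them have a common value $j\in\{2,3\}$, and $n-2j\ge2$. Let $M$ be the sum of the two corresponding counts. Given $M=4,5,6$, both counts lie in $\{2,3\}$ with probability $3/8$, $5/8$, $5/16$, respectively. For other values of $M$ they cannot.

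The binomial variable $M$ has mode $2j$, so Stirling's bounds give
$$
\mathbb Q(M=5)\le\mathbb Q(M=2j)\le\Big[\frac1{2\pi}\Big(\frac1{2j}+\frac1{n-2j}\Big)\Big]^{1/2}\le\Big(\frac3{8\pi}\Big)^{1/2}<0.346 .
$$
Hence $\theta(m)\le3/8+0.346/4<0.462$ for every $m\ne(3,2)$.

*Case $r=1$.* Let $y$ be the singleton, and let $m'$ be $m$ with that entry deleted. By (4.1), on $A$ either $N_y\ge2$, or $N_y=1$ and all other counts lie in $\{2,3\}$. If $m'\ne(3,2)$, it follows that
$$
\mathbb Q(A)\le0.265+0.41\,\theta(m')<0.455 .
$$
If $m=(3,2,1)$, then (4.1) allows only $(2,2,2)$ and the permutations of $(3,2,1)$. Their total probability is $5/72+10/27<0.44$. ∎

### Proof of Theorem 2.1

**Samples of size $n\le4$.** The probability equals one if $H>\ln n$. By Lemma 4.4 and the values of $c_2,c_3,c_4$, it remains to prove strict inequality when $n\in\{3,4\}$ and $h(1/n)<H\le\ln n$. Put $\rho_j=\sum_ip(i)^j$. Jensen's inequality gives $\rho_2\ge e^{-H}$ and $\rho_3\ge\rho_2^2$.

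For $n=3$, we have $\mathbb P(\hat H_3<H)\ge\mathbb P(X_1=X_2)=\rho_2\ge1/3$.

For $n=4$, the estimator takes values in $\{0,h(1/4),\ln2,\frac32\ln2,\ln4\}$. If $p(1)\ge0.51$, then $\mathbb P(\hat H_4<H)\ge\mathbb P(N_1\ge3)>0.327$. If $p(1)<0.51$, then $\rho_4\le0.51\rho_3$, and there are three cases.

* If $H\le\ln2$, the probability is $4\rho_3-3\rho_4\ge2\rho_2^2\ge1/2$.
* If $\ln2<H\le\frac32\ln2$, it is $4\rho_3-6\rho_4+3\rho_2^2\ge3\rho_2^2\ge3/8$.
* If $H>\frac32\ln2$, it is at least $\mathbb P(X_1=X_2\text{ or }X_3=X_4)\ge7/16$.

All these bounds exceed $41/128=0.3203125$.

**Samples of size $n\ge5$.** We show that the probability is at least $c=0.3204$. Suppose not, and take $m$ from Lemma 4.5. The function $g_k$ increases on $[0,1]$. The numbers $g_1(0.35)$, $g_2(0.18)$ and $g_3(0.04)$ exceed $c$, and $g_k(0)\ge(4/5)^5>c$ for $k\ge4$. By Lemma 4.5(c),
$$
k\in\{1,2,3\},\qquad s<s_k,\qquad\text{where }(s_1,s_2,s_3)=(0.35,\,0.18,\,0.04).
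$$
For any $\varphi\le L(m)/n$, Lemma 4.5(b) now gives
$$
\psi(k,\lambda_1)\le\delta+\eta<s_k(\ln\lambda_1-\varphi). \tag{4.2}
$$

The function $\lambda\mapsto\psi(k,\lambda)-s_k(\ln\lambda-\varphi)$ has its minimum at $k+s_k$ and increases after that point. In particular, (4.2) is impossible if $\varphi\ge\ln(k+s_k)$. For the remaining cases we use
$$
\psi(1,1.8)>0.212,\quad\psi(2,3.1)>0.223,\quad\psi(2,2.7)>0.099,\quad\psi(3,3.6)>0.053 .
$$
Together with (4.2), these give the following table.

| $\varphi$ | $k=1$ | $k=2$ | $k=3$ | conclusion |
|---|---|---|---|---|
| $0$ | $\lambda_1<1.8$ | $\lambda_1<3.1$ | $\lambda_1<3.6$ | $\delta+\eta<0.21$ |
| $0.46$ | impossible | $\lambda_1<2.7$ | $\lambda_1<3.6$ | $\delta+\eta<0.096$ |
| $0.93$ | impossible | impossible | $\lambda_1<3.6$ | $\delta+\eta<0.015$ |

The first row always applies. For $k=3$ it gives $\delta<0.04\ln3.6<0.052$.

Next we show that all $m_i\le3$. If $m_i\ge4$, then $i\ne1$ and $\lambda_i\le\lambda_1<4$, so
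$$
\delta\ge\psi(k,\lambda_1)+\psi(4,\lambda_1)\ge k\ln\frac{2k}{k+4}+4\ln\frac8{k+4}.
$$
The right side exceeds $0.33$ for $k\le2$ and exceeds $0.07$ for $k=3$. Both contradict the bounds just found.

Let $\mathbb Q$ be the law of a sample of size $n$ from $q$, and let
$$
A'=\{\hat H_n\ge H\}=\{L(N)\le L(m)+\eta\}.
$$
Here $H$ is still the entropy of $p$. Since $\eta<0.21$, Lemma 4.6, applied to the nonzero entries of $m$, bounds $\mathbb Q(A')$. On the other hand, $\mathbb P(A')>0.6796$ by assumption. With $d$ denoting binary relative entropy, the data processing inequality gives
$$
\delta=D(\mathbb Q\|\mathbb P)\ge d\big(\mathbb Q(A')\,\|\,\mathbb P(A')\big).
$$
Let $r$ be the number of entries of $m$ equal to $1$. Each case of Lemma 4.6 contradicts one row of the table.

* If $r\ge3$, then $\delta\ge d(0.36\|0.6796)>0.214$. This contradicts the first row.
* If $r\le2$ and $m\ne(3,2)$, then $\delta\ge d(0.465\|0.6796)>0.097$. We also have $L(m)/n\ge\frac23\ln2>0.46$. For $n\ge6$ this follows from $L(m)\ge(n-2)\ln2$, and for $n=5$ it holds for both $(2,2,1)$ and $(3,1,1)$. This contradicts the second row.
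* If $m=(3,2)$, then $\delta\ge d(0.576\|0.6796)>0.02$ and $L(m)/n>0.93$. This contradicts the third row.

The proof is complete. ∎

### Proof of Theorem 2.2

We have $c_n<1/e$ for large $n$. By Lemma 4.4, it is therefore enough to prove (2.2). Suppose that, along a sequence $n\to\infty$, there are distributions with
$$
H>h(1/n),\qquad\mathbb P(\hat H_n<H)<1/e. \tag{4.3}
$$
Apply Lemma 4.5 with $c=1/e$. All quantities below depend on $n$, and we pass to subsequences when needed.

**Step 1: $k\sim\lambda_1\to\infty$.** By (1.2),
$$
H-\mathbb E\hat H_n=\frac1n\sum_i\mathbb E\psi(N_i,\lambda_i)\ge\sum_ip(i)\,\mathbb P(N_i=0)\ge\Big(1-\frac{\lambda_1}n\Big)^n .
$$
Changing one observation changes $L(N)$ by at most $1+\ln n$. As in [1], the Efron–Stein inequality gives $\operatorname{Var}\hat H_n\le(1+\ln n)^2/n$. If $\lambda_1$ were bounded along a subsequence, Chebyshev's inequality would give $\mathbb P(\hat H_n<H)\to1$ there. Hence $\lambda_1\to\infty$. Since $\psi(k,\lambda_1)\le\ln\lambda_1$, it follows that $k\sim\lambda_1$.

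**Step 2: one coefficient of $T$ dominates.** Put $v^2=\operatorname{Var}T=\sum_jb_j^2$. Since $v^2\ge k\mu^2$ and $|\mathbb ET|\le\mu$, we have $\mathbb ET/v\to0$. Along a subsequence, $T/v$ converges in law, with all moments, to a log-concave variable $T_\infty$ of mean zero and variance one.

By Lemma 4.5(a), $\mathbb P(T_\infty>0)\le1/e$. So $T_\infty$ is distributed as $\xi-1$, by Lemma 4.2. Convergence of the third cumulants gives $\sum_j(b_j/v)^3\to1$. With $b=\max_jb_j$, this sum is at most $b/v\le1$. Hence $b/v\to1$.

For large $n$ the maximum is therefore attained only once. Thus $b=t_y>0$ for a letter $y\ne1$ with $m_y=1$, and
$$
\tau^2:=v^2-b^2=\mu^2+\sum_{i\ne y}m_it_i^2=o(b^2).
$$

**Step 3: $\mu$, $\tau$, $\delta$ and $\eta$ tend to zero.** Write $T=b(\xi+U)$, with $U$ independent of $\xi$. Then $-1-\mu/b\le\mathbb EU<-1$. Put $Z=U-\mathbb EU$ and $\varepsilon=\tau/b\to0$. We have $\mathbb EZ^2=\varepsilon^2$. Since the fourth cumulant of $\xi$ is $6$, we also have $\mathbb EZ^4\le9\varepsilon^4$.

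For all real $z$,
$$
\min(e,e^z)\ge1+z+z^2/3-z^4 .
$$
Indeed, for $|z|\le1$ this follows from $e^z\ge1+z+z^2/2+z^3/6$. The right side is negative for $z<-1$ and is at most $4/3$ for $z>1$. Consequently,
$$
\frac1e>\mathbb P(T>0)=\mathbb E\min(1,e^U)\ge e^{\mathbb EU}\,\mathbb E\min(e,e^Z)\ge e^{-1-\mu/b}\Big(1+\frac{\varepsilon^2}3-9\varepsilon^4\Big).
$$
For large $n$ this gives $\varepsilon^2\le4\mu/b$. Hence $k\mu^2\le\tau^2\le4\mu b$, and so
$$
\mu\le4b/k,\qquad\tau^2\le16b^2/k .
$$
By Lemma 4.5(b), $-\ln\lambda_y-1\le\psi(1,\lambda_y)\le\ln\lambda_1$. Therefore
$$
b=\ln(\lambda_1/\lambda_y)-\mu\le1+2\ln\lambda_1=O(\ln k).
$$
It follows that $\mu\to0$ and $\tau\to0$. Finally, $\delta+\eta<\mu\to0$.

**Step 4: the contradiction.** Since $H(q)\ge H>h(1/n)$ and $m_y=1$, there is a letter $x\notin\{1,y\}$ with $m_x\ge1$. Then $|t_x|\le\tau$, so $\lambda_x=\lambda_1e^{-t_x-\mu}\sim\lambda_1$. Since $\psi(m_x,\lambda_x)\le\delta$, we get $m_x\sim\lambda_x\sim k\to\infty$. In particular, $m_x/n\le1/2+o(1)$.

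Let $\mathbb Q$ again be the law of a sample from $q$. By (1.2), on the event $\{N_y\le1\}$,
$$
n(\hat H_n-H)\le\delta+\eta+R-\big(\sqrt{N_x}-\sqrt{\lambda_x}\big)^2,\qquad R=\sum_{i\ne y}(N_i-m_i)t_i. \tag{4.4}
$$
Under $\mathbb Q$, the variable $R$ is centered with variance at most $\tau^2$. Hence $\delta+\eta+R\to0$ in $\mathbb Q$-probability.

Fix $\zeta>0$. The square in (4.4) is at most $\zeta$ only if $N_x$ lies in a certain interval of length $4\sqrt{\zeta\lambda_x}$. Under $\mathbb Q$, the binomial variable $N_x$ has variance at least $\lambda_x/3$ for large $n$. By the central limit theorem, this interval has probability $O(\sqrt\zeta)+o(1)$. Letting $n\to\infty$ and then $\zeta\downarrow0$, we obtain
$$
\liminf\mathbb Q(\hat H_n<H)\ge\lim\mathbb Q(N_y\le1)=2/e .
$$
By Pinsker's inequality, the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\sqrt{\delta/2}\to0$. Thus $\liminf\mathbb P(\hat H_n<H)\ge2/e$, contrary to (4.3). ∎

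### Proof of Theorem 2.3

Let $\mathcal A$ be the set of possible values $q$ of $\hat p_n$ with $F(q)>F(p)$. It is finite and invariant under permutations, and we may assume that it is nonempty. By quasi-concavity, $p$ lies outside its convex hull. So there is $z\in\mathbb R^K$ with $\langle z,q\rangle>\langle z,p\rangle$ for all $q\in\mathcal A$. The vector $z$ is not constant, so we can normalize it to have $\min_iz_i=0$ and $\langle z,p\rangle=1$.

The variables $Y_j=z_{X_j}$ are nonnegative with mean one. We claim that if $\hat p_n\in\mathcal A$, then $\sum_{l\ne j}Y_l>n$ for some $j$. This is clear if some $Y_j=0$. Otherwise, a letter $i$ with $z_i=0$ is unobserved. Exchanging the letters $i$ and $X_1$ produces another element of $\mathcal A$, which proves the claim with $j=1$.

Fix such a sample and such an index $j$. The variable $W=\sum_{l\ne j}(Y_l-1)\xi_l$ has mean greater than one, so Lemma 4.3 gives
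$$
\Pi(Y)\ge\mathbb P(W>\xi_0+\xi_j)\ge g_1(0)=\tfrac14 .
$$
By Lemma 4.1, $\mathbb P(\hat p_n\in\mathcal A)\le3/4$. Example 3.3 shows that the constant is sharp. ∎
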